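\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cvar}{\mathrm{CVaR}}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
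\newtheorem{assumption}{Assumption}

\title{Global convergence and minimax complexity of\\
CVaR-constrained blackbox optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of a conditional value-at-risk (CVaR) under $m$ CVaR constraints, when the functions are nonsmooth, nonconvex and observed through independent noisy evaluations inside a box of $\R^n$. Audet, Bigeon, Couderc and Kokkolaras obtained almost sure convergence to a local solution of a smoothed problem, provided that the iterates enter its domain of attraction. The algorithm developed here needs no such assumption. For any starting point and any reliability level $\alpha$, its iterates are eventually feasible for the original problem. Under a constraint qualification, the whole sequence converges almost surely to a global solution. Given a starting point with a feasibility margin, a feasible $(\delta,\epsilon)$-Goldstein Fritz John point is found with $\tilde O\big(n^2\sigma^2\Delta/((1-\alpha)\delta^3\epsilon^3)\big)$ expected evaluations for small $\delta$, where $\sigma$ is the noise level and $\Delta$ bounds the variation of the objective. The dependence on $m$ is logarithmic. A lower bound of the same order is proved for all randomized algorithms, in any dimension that is at least logarithmic in this quantity. For blackboxes with Lipschitz realizations and $\delta=O(\epsilon)$, the two bounds agree up to a universal constant.
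\end{abstract}

\section{Introduction}

In many design problems, the objective and the constraints are outputs of a simulation whose formulas are unavailable and whose result varies from one call to the next. A risk averse designer then controls the upper tail of each output. This leads to the problem
\begin{equation}\label{prob}
\begin{array}{cl}
\displaystyle\min_{\x\in\X} & f_0(\x):=\cvar_{\alpha_0}[C_0(\x,\bxi)]\\
\text{s.t.} & f_j(\x):=\cvar_{\alpha_j}[C_j(\x,\bxi)]\le0,\quad j=1,\dots,m,
\end{array}
\end{equation}
where $\X\subset\R^n$ is a compact box with nonempty interior, $\alpha_j\in[0,1)$, and
$\cvar_\alpha[Y]=\inf_t\{t+\E(Y-t)^+/(1-\alpha)\}$ \cite{RU}.
An \emph{evaluation} at $\x\in\X$ returns $(C_0(\x,\bxi),\dots,C_m(\x,\bxi))$ for a fresh copy of $\bxi$, whose law is unknown. A realization of $\bxi$ cannot be reused, and no evaluation is allowed outside $\X$. As in \cite{ABCK}, $\bxi$ may gather aleatory variables and randomized epistemic parameters. Throughout, $\alpha=\max_j\alpha_j$.

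\subsection{Related work}

The starting point of this work is the RAMSA algorithm of Audet, Bigeon, Couderc and Kokkolaras \cite{ABCK}. Their main result, Theorem~5.1, states almost sure convergence to a saddle point of the Lagrangian of a smoothed version of~\eqref{prob}. It assumes strict feasibility, and that the primal and dual iterates enter suitable domains of attraction. By their Corollary~5.2, the limit is feasible for~\eqref{prob} when the $\alpha_j$ exceed an unspecified threshold. Its value is locally optimal up to a smoothing error proportional to $1/(1-\alpha)$. No rate is given. Moreover, a saddle point need not exist. The Lagrangian of $\min\{-x^2: x-\frac12\le0,\ x\in[0,1]\}$ has none, even locally.

For constraints on expectations, stochastic direct search gives stationarity along subsequences \cite{DKL}, and a barrier method gives approximate KKT points of a smoothed problem \cite{UKK}. The rates for CVaR problems in \cite{LCDS,MB,WHXJ} assume convexity.

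For general Lipschitz functions, rates are expressed with the Goldstein subdifferential. The online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{CMO} leads to $O(n\delta^{-1}\epsilon^{-3})$ evaluations when a realization of $\bxi$ can be used at two points \cite{KS}. Buzaglo and Kornowski \cite{BK} extend this rate, up to logarithms, to a known convex feasible set. Lower bounds for reusable realizations are given in \cite{XY,Zh}. Grimmer and Jia \cite{GJ} handle Lipschitz functional constraints with exact values and gradients. With independent evaluations, Liu, Wan, Ye and Lui \cite{LWYL} obtain $O(n^2\delta^{-3}\epsilon^{-3})$ for an unconstrained expectation, and they ask about constraints and lower bounds. Table~\ref{tab} summarizes these results. We know of no earlier minimax rate for~\eqref{prob} without convexity or smoothness.

\begin{table}[ht]
\centering\footnotesize
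\caption{Guarantees for nonsmooth nonconvex problems}\label{tab}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Work & Measure & Constraints & Oracle & Upper bound & Lower bound\\
\hline\hline
\cite{ABCK} & CVaR & functional & independent values & none & none\\ \hline
\cite{GJ} & no noise & functional & exact gradients & $\delta^{-1}\epsilon^{-3}$ & none\\ \hline
\cite{BK} & mean & known set & reusable $\bxi$ & $n\delta^{-1}\epsilon^{-3}$ & see \cite{XY,Zh}\\ \hline
\cite{LWYL} & mean & none & independent values & $n^2\delta^{-3}\epsilon^{-3}$ & none\\ \hline
\textbf{Here} & CVaR & functional & independent values & $n^2\delta^{-3}\epsilon^{-3}/(1-\alpha)$ & matching\\ \hline
\end{tabular}

\smallskip Logarithms, Lipschitz constants, $\sigma$ and $\Delta$ are omitted.
\end{table}

\subsection{Contributions}

First, Section~\ref{sec:smooth} constructs estimators of the smoothed CVaR functions and of their gradients. They respect the bounds, need no auxiliary quantile variable, and involve only one factor $1/(1-\alpha)$.

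Second, Section~\ref{sec:algo} presents a feasible descent algorithm, which is analyzed in Section~\ref{sec:conv}. Compared with the main theorem of \cite{ABCK}, there is no assumption on the trajectory, no threshold on $\alpha$ and no smoothing error in the limit. The number of evaluations is bounded explicitly.

Finally, Section~\ref{sec:lower} shows that this bound is optimal jointly in $n,\alpha,\sigma,\Delta,\delta$ and $\epsilon$. The origin of each borrowed technique is indicated where it is used.

\section{Problem formulation}\label{sec:form}

Norms are Euclidean. Constants hidden in complexity bounds are universal. The feasible set of~\eqref{prob} is denoted by $\F$, and $\Delta>0$ is a known upper bound on $\max_\F f_0-\min_\F f_0$.

\begin{assumption}\label{ass}
For known $L,\sigma>0$, the following hold for $j=0,\dots,m$.
\begin{enumerate}
\item The function $f_j$ is $L$-Lipschitz on $\X$.
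\item For each $\x\in\X$, the function $P(t)=\PP(C_j(\x,\bxi)>t)$ satisfies
\[
\int_\R\sqrt{(1-P(t))\min\{1,P(t)/(1-\alpha_j)\}}\,dt\le\sigma .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass2}
Almost surely, each $C_j(\cdot,\bxi)$ is $L$-Lipschitz on $\X$.
\end{assumption}

Assumption~\ref{ass}.2 holds if, at each point, the output lies in an interval of length $\sigma$. It also allows unbounded noise with a uniformly bounded central moment of order greater than two. Assumption~\ref{ass2} implies Assumption~\ref{ass}.1, since CVaR is monotone and commutes with translations. It is used only to remove a logarithm. The analysis of \cite{ABCK} works with bounded outputs and almost surely Lipschitz realizations, so both assumptions hold in that setting. One may always take $\Delta=L\operatorname{diam}\X$.

Let $\partial_\delta f(\x)$ be the closed convex hull of the gradients $\nabla f(\y)$, over the points $\y\in\operatorname{int}\X$ of differentiability with $\|\y-\x\|\le\delta$. Let $N_\X$ denote the normal cone. The next definition adapts that of \cite{GJ} to bound constraints.

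\begin{Def}[Fritz John point]
A point $\x\in\F$ is a $(\delta,\epsilon)$-FJ point if there are weights $\gamma_0,\dots,\gamma_m\ge0$ of sum one, vectors $\g_j\in\partial_\delta f_j(\x)$, a point $\x'\in\X$ with $\|\x'-\x\|\le\delta$, and $\bnu\in N_\X(\x')$ such that
\[
\Big\|\sum_{j=0}^m\gamma_j\g_j+\bnu\Big\|\le\epsilon
\qquad\text{and}\qquad
\sum_{j=1}^m\gamma_j|f_j(\x)|\le L\delta .
\]
\end{Def}

Note that feasibility is exact in this definition.

A point is \emph{strictly feasible} if $f_j<0$ there for all $j\ge1$. Let $\F_s$ be the closure of the set of such points, $f^*$ the minimum of $f_0$ on $\F_s$, and $\Sol$ the set of minimizers on $\F_s$. A point $\x\in\F$ is \emph{accessible} if there is $a>0$ such that, for all small $t>0$, some $\y\in\X$ satisfies
\[
\|\y-\x\|\le t\qquad\text{and}\qquad f_j(\y)\le-t^a\quad(j\ge1).
\]
This holds with any $a>1$ under the Mangasarian--Fromovitz condition, that is, when some direction pointing into $\X$ decreases all active constraints at a linear rate. If every feasible point is accessible, then $\F_s=\F$ and $\Sol$ is the set of global solutions of~\eqref{prob}.

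\section{Estimation and smooth approximation of the problem}\label{sec:smooth}

A pair $(\delta,\epsilon)$ is \emph{admissible} if $0<\epsilon\le L$, $0<\delta\le\Delta/L$, and every side of $\X$ has length at least $\delta$. For such a pair, set
\[
\beta=\frac{\delta}{8\sqrt n},\qquad r=\frac\delta2,\qquad\tau=\frac{r\epsilon}{16},
\]
and
\[
\Lambda=\begin{cases}
1&\text{if Assumption~\ref{ass2} holds and }L^2\delta\le\sqrt n\,\sigma\epsilon,\\
\log^2(2L/\epsilon)&\text{otherwise.}
\end{cases}
\]
Assumption~\ref{ass} is in force from now on.

\subsection{Estimation of the CVaR at a point}

The empirical CVaR is biased, and a difference quotient amplifies the bias. In general, it is reduced by randomized multilevel sampling, due to \cite{BG} and applied to CVaR in \cite{LCDS}. Under Assumption~\ref{ass2}, the bias varies slowly with $\x$, and a single batch suffices.

\begin{Lem}\label{lem:Z}
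For each $\x\in\X$, a random vector $(Z_0(\x),\dots,Z_m(\x))$ can be computed from an expected number
\[
W=O\Big(\Lambda\Big(1+\frac{n\sigma^2}{(1-\alpha)L^2\delta^2}\Big)\Big)
\]
of evaluations at $\x$, such that the following hold for each $j$.
\begin{enumerate}
\item $\E(Z_j(\x)-f_j(\x))^2\le6L^2\beta^2$.
\item The bias $B_j=\E Z_j-f_j$ satisfies $|B_j|\le L\beta$. In addition, either $|B_j|\le\epsilon\beta/28$ on $\X$, or $B_j$ is $(\epsilon/8)$-Lipschitz.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix $j$ and $\x$. Put $\pi=1-\alpha_j$ and $\varphi(s)=\min\{1,s/\pi\}$. The standard distortion formula reads
\[
f_j(\x)=\int_\R\big(\varphi(P(t))-\mathbf 1_{t<0}\big)\,dt .
\]
The empirical CVaR $Y_b$ of $b$ evaluations is given by the same formula with the empirical tail $\hat P$. Considering $P\le\pi$ and $P>\pi$ separately gives
$|\varphi(\hat P)-\varphi(P)|\le|\hat P-P|/\max\{P,\pi\}$.
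Since $\hat P$ has variance $P(1-P)/b$, the $L^2$ norm of this difference is at most $\sqrt{(1-P)\varphi(P)/(\pi b)}$. Integrating in $t$ with Minkowski's inequality, as is done for empirical transport distances in \cite{BL}, yields
\begin{equation}\label{mse}
\E(Y_b-f_j(\x))^2\le\frac{\sigma^2}{(1-\alpha)b}=:e_b .
\end{equation}

\emph{General case.} Let $J=\lceil2\log_2(28L/\epsilon)\rceil$ and $b=\lceil(J+1)\sigma^2/((1-\alpha)L^2\beta^2)\rceil$. Define
\[
Z_j=Y_b+\sum_{l=1}^J2^lI_l\,\big(Y_{2^lb}-Y'_{2^{l-1}b}\big),
\]
where $I_l$ is Bernoulli with mean $2^{-l}$, the prime denotes a separate batch, and all batches and indicators are independent. The two batches of level $l$ are drawn only if $I_l=1$, and the same evaluations serve all $j$. The expected cost is $b(1+3J/2)$. Since $\E Z_j=\E Y_{2^Jb}$, inequality~\eqref{mse} gives $|B_j|\le2^{-J/2}L\beta\le\epsilon\beta/28$. Each term of the sum has variance at most $2^l\cdot2(2^{-l}+2^{1-l})e_b=6e_b$. The mean squared error is thus at most $(2+6J)e_b\le6L^2\beta^2$.

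\emph{Case of Assumption~\ref{ass2} with $L^2\delta\le\sqrt n\sigma\epsilon$.} Take $Z_j=Y_b$ with
\[
b=\Big\lceil\frac{256\,n\sigma^2}{(1-\alpha)L^2\delta^2}\Big\rceil\ge\frac{256L^2}{\pi\epsilon^2}.
\]
Then $e_b\le L^2\beta^2$, which gives part 1 and $|B_j|\le L\beta$. Let $\varphi_b(s)=\E\varphi(\mathrm{Bin}(b,s)/b)$. This Bernstein polynomial increases from $0$ to $1$ with slope at most $1/\pi$. Let $q_\x$ be the quantile function of $C_j(\x,\bxi)$. Fubini's theorem gives
\[
B_j(\x)=\int_\R(\varphi_b-\varphi)(P(t))\,dt=\int_0^1q_\x(1-s)\,(\varphi_b'-\varphi')(s)\,ds .
\]
By Assumption~\ref{ass2}, each quantile is $L$-Lipschitz in $\x$. The function $\varphi_b'-\varphi'$ is nonpositive on $(0,\pi)$ and nonnegative on $(\pi,1)$. Its $L^1$ norm is therefore $2(1-\varphi_b(\pi))\le2/\sqrt{\pi b}\le\epsilon/(8L)$. Hence $B_j$ is $(\epsilon/8)$-Lipschitz.
\end{proof}

\subsection{Smooth approximation within the bounds}

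Let $\X_\beta$ be obtained by moving each face of $\X$ inward by $\beta$. Let $\bu$ have independent components with density $\frac{315}{256}(1-u^2)^4$ on $(-1,1)$. For $\x\in\X_\beta$, the points $\x\pm\beta\bu$ belong to $\X$ and are within $\delta/8$ of $\x$. Define $\psi_i(\bu)=8u_i/(1-u_i^2)$ and
\[
F_j(\x)=\E Z_j(\x+\beta\bu),\qquad
\G_j(\x)=\frac{Z_j(\x+\beta\bu)-Z_j(\x-\beta\bu)}{2\beta}\,\bpsi(\bu).
\]
As in \cite{KS}, the symmetric difference is controlled by concentration.

\begin{Lem}\label{lem:F}
The following hold for $\x\in\X_\beta$ and each $j$.
\begin{enumerate}
\item $F_j$ is continuously differentiable and $|F_j(\x)-f_j(\x)|\le L\delta/4$.
\item If $\y\in\X_\beta$ and $\|\y-\x\|\le r$, then $\operatorname{dist}(\nabla F_j(\y),\partial_\delta f_j(\x))\le\epsilon/8$.
\item $\E\G_j(\x)=\nabla F_j(\x)$, and $\E\ip{\G_j(\x)}{\e}^2\le200L^2$ for every unit vector $\e$.
\item For $p'\le1/2$, the values $F_0(\x),\dots,F_m(\x)$ can all be estimated within $\tau$, with probability at least $1-p'$, from $O((L/\epsilon)^2\log((m+1)/p'))$ copies of $Z$.
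\end{enumerate}
\end{Lem}

\begin{proof}
Direct integration gives $\E\psi_i=0$, $\E\psi_i^2=12$ and $\E\psi_i^4=2016$. Thus $\E\ip{\bpsi}{\e}^2=12$ and $\E\ip{\bpsi}{\e}^4\le2016$. Minus the logarithm of the density of $\bu$ has gradient $\bpsi$ and Hessian at least $8I$. The Brascamp--Lieb inequality \cite{BrL} therefore gives $\operatorname{Var}h(\bu)\le\E\|\nabla h(\bu)\|^2/8$ for Lipschitz $h$. Applied to $h$ and $h^2$, it shows that a centered $L$-Lipschitz function satisfies
\begin{equation}\label{conc}
\E h^2\le L^2/8,\qquad\E h^4\le5L^4/64 .
\end{equation}

1.) The density, extended by zero, is continuously differentiable. For bounded measurable $h$, differentiating the convolution gives the continuous gradient
\begin{equation}\label{score}
\nabla\E h(\x+\beta\bu)=\beta^{-1}\E[h(\x+\beta\bu)\bpsi(\bu)].
\end{equation}
Also, $|F_j-f_j|\le L\delta/8+L\beta\le L\delta/4$.

2.) The gradient of $\E f_j(\y+\beta\bu)$ is $\E\nabla f_j(\y+\beta\bu)$, which lies in $\partial_\delta f_j(\x)$. The gradient of $\E B_j(\y+\beta\bu)$ has norm at most $\epsilon/8$. This is immediate if $B_j$ is $(\epsilon/8)$-Lipschitz. Otherwise, it follows from~\eqref{score} and $\sqrt{12}/28<1/8$.

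3.) The mean follows from~\eqref{score} and the symmetry of $\bu$. The function $h(\bu)=(f_j(\x+\beta\bu)-f_j(\x-\beta\bu))/(2\beta)$ is centered and $L$-Lipschitz. Given $\bu$, the quotient in $\G_j$ differs from $h(\bu)$ by an error of second moment at most $6L^2$. By~\eqref{conc} and the Cauchy--Schwarz inequality,
\[
\E\ip{\G_j}{\e}^2\le2\sqrt{2016\cdot5/64}\,L^2+2\cdot6\cdot12\,L^2\le200L^2 .
\]

4.) By Lemma~\ref{lem:Z} and~\eqref{conc}, $Z_j(\x+\beta\bu)$ has variance at most $13L^2\beta^2$. An average of $O((L/\epsilon)^2)$ independent copies is thus within $\tau$ of $F_j(\x)$ with probability at least $3/4$. It remains to take the componentwise median of $O(\log((m+1)/p'))$ such averages.
\end{proof}

\subsection{A common descent direction}

Set $H_0=F_0$, and $H_j=F_j+L\delta/4$ for $j\ge1$. Then $f_j\le H_j\le f_j+L\delta/2$ for $j\ge1$. A point of $\X_\beta$ is \emph{safe} if $H_j<0$ there for all $j\ge1$. Safe points are strictly feasible. For $\x\in\X_\beta$, define
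\[
\mathcal D(\x)=\{\bd:\|\bd\|\le r,\ \x+\bd\in\X_\beta\},\qquad
a_0=0,\qquad a_j=\max\{H_j(\x),-L\delta\}\quad(j\ge1).
\]

\begin{Lem}\label{lem:dir}
If $\x$ is safe and is not a $(\delta,\epsilon)$-FJ point, there is $\bd^*\in\mathcal D(\x)$ such that $a_j+\ip{\g}{\bd^*}\le-16\tau$ for all $j\ge0$ and all $\g\in\partial_\delta f_j(\x)$.
\end{Lem}

\begin{proof}
Recall that $16\tau=r\epsilon$. Since $-L\delta+\ip\g\bd\le-Lr\le-r\epsilon$ for all $\bd\in\mathcal D(\x)$, it suffices to prove the claim with $H_j(\x)$ in place of $a_j$ for $j\ge1$.

Suppose that it fails. By the minimax theorem on compact convex sets, there are weights $\gamma_j$ and vectors $\g_j\in\partial_\delta f_j(\x)$ such that, with $\g=\sum_j\gamma_j\g_j$,
\[
\sum_{j\ge1}\gamma_jH_j(\x)+\min_{\bd\in\mathcal D(\x)}\ip\g\bd>-r\epsilon .
\]
Both terms are nonpositive, so each exceeds $-r\epsilon$. The first gives
$\sum_{j\ge1}\gamma_j|f_j(\x)|\le r\epsilon+L\delta/2\le L\delta$.

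Let $\bd$ attain the minimum. The optimality conditions give $\g+\lambda\bd+\bnu=0$, with $\bnu\in N_{\X_\beta}(\x+\bd)$, $\lambda\ge0$ and $\lambda(\|\bd\|-r)=0$. Since $\ip\bnu\bd\ge0$, it follows that $\lambda r^2\le-\ip\g\bd<r\epsilon$. Hence $\|\g+\bnu\|<\epsilon$. Move each coordinate of $\x+\bd$ that is at a bound of $\X_\beta$ outward by $\beta$. The resulting point $\x'$ satisfies $\bnu\in N_\X(\x')$ and $\|\x'-\x\|\le5\delta/8$. Thus $\x$ is a $(\delta,\epsilon)$-FJ point, a contradiction.
\end{proof}

\section{A risk averse feasible descent algorithm}\label{sec:algo}

\subsection{Descent at a fixed accuracy}

Algorithm~\ref{alg1} makes repeated trials to lower the objective while remaining safe. The acceptance test is a noisy form of the improvement function used in \cite{GJ}. A candidate is a sum of short steps chosen by online gradient descent, as in \cite{CMO}, within a local part of the box, as in \cite{BK}. Clipped exponential weights, as in \cite{CHW}, balance the $m+1$ functions. The increments of each function telescope along the path, so the same endpoint serves for all of them.

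For a failure probability $p\le1/2$, the parameters are
\begin{gather*}
M=\Big\lceil\frac{10^8(n+\log(m+1))L^2}{\epsilon^2}\Big\rceil,\qquad
\eta=\frac r{L\sqrt{nM}},\qquad V=102L^2\delta^2,\qquad\zeta=\frac\tau{4V},\\
A=\lceil32\Delta/(\delta\epsilon)\rceil,\qquad q=\lceil\log_2(4/p)\rceil,\qquad R=2q(A+1).
\end{gather*}
Each $\hat H$ is a fresh estimate of $(H_0,\dots,H_m)$ from Lemma~\ref{lem:F}.4, with $p'=p/(4R)$. Euclidean projections are denoted by $\Pi$.

\begin{algorithm}[ht]
\small
\caption{Feasible descent}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\x^0,\delta,\epsilon,p$. Set the incumbent $\x=\Pi_{\X_\beta}(\x^0)$.
\For{each of $R$ trials}
\State Compute $\hat H(\x)$. Set $\hat a_0=0$ and $\hat a_j=\max\{\hat H_j(\x),-L\delta\}$ for $j\ge1$.
\State Set $\y^0=\x$, $\bd^1=0$ and $\gamma^1_j=1/(m+1)$.
\For{$i=1,\dots,M$}
\State Set $\y^i=\y^{i-1}+\bd^i/M$.
\State Compute $\G^i_0,\dots,\G^i_m$ at a uniform random point of the segment $[\y^{i-1},\y^i]$.
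\State Set $\bd^{i+1}=\Pi_{\mathcal D(\x)}\big(\bd^i-\eta\sum_j\gamma_j^i\G_j^i\big)$.
\State Set $c_j^i=\Pi_{[-1,1]}\big(\zeta(\hat a_j+\ip{\G^i_j}{\bd^i})\big)$ and $\gamma_j^{i+1}=\gamma_j^ie^{c^i_j}/\sum_l\gamma_l^ie^{c_l^i}$.
\EndFor
\State Compute $\hat H(\y^M)$.
\If{$\hat H_0(\y^M)\le\hat H_0(\x)-4\tau$ and $\hat H_j(\y^M)\le-4\tau$ for all $j\ge1$}
\State Accept the trial: $\x\leftarrow\y^M$.
\EndIf
\EndFor
\State Call a trial \emph{eligible} if it directly follows $q$ rejected trials.
\State Return the incumbent at the start of a uniformly chosen eligible trial ($\x$ if there is none).
\end{algorithmic}
\end{algorithm}

The set $\mathcal D(\x)$ is convex and contains $0$, so $\y^i-\x\in\mathcal D(\x)$ for all $i$. Consequently, every evaluation is made in $\X$.

\subsection{The complete algorithm}

Algorithm~\ref{alg2} lets the tolerances tend to zero. It adds two classical devices. The first is a search on grids that become dense, slowly enough to leave the order of the cost unchanged. The second is a vanishing random linear term, which selects one solution in the manner of Tikhonov regularization.

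Let $(\delta_0,\epsilon_0)$ be admissible and let $\epsilon_k\downarrow0$ be positive. Set $\delta_k=2^{-k}\delta_0$ and $p_k=(k+1)^{-2}$. Let $\Gamma_k$ be the set of cell centers obtained by dividing each side of $\X$ into $\lfloor2^{k/n}\rfloor$ equal parts.

\begin{algorithm}[ht]
\small
\caption{Feasible descent with vanishing tolerances}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input:} any $\x^0\in\X$. Draw $\z\sim\mathcal N(0,I)$.
\For{stages $k=1,2,\dots$}
\State Estimate all $f_j$ on $\Gamma_k\cup\{\x^0,\x^{k-1}\}$ within $L\delta_k$, with joint probability at least $1-p_k$.
\State Keep the points whose estimates satisfy $\hat f_j\le-2L\delta_k$ for all $j\ge1$.
\State If no point is kept, set $\x^k=\x^{k-1}$ and go to the next stage.
\State Let $\bar\x^k$ minimize $\hat f_0(\cdot)+k^{-2}\ip\z\cdot$ among the kept points.
\State Let $\x^k$ be the output of Algorithm~\ref{alg1} with input $(\bar\x^k,\delta_k,\epsilon_k,p_k)$.
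\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

The cost of both algorithms is expressed through
\[
N(\delta,\epsilon,p)=\Lambda\,\log\frac1p\,
\Big(n+\log\frac{(m+1)\Delta}{p\,\delta\epsilon}\Big)
\Big(\frac{n\sigma^2}{1-\alpha}+L^2\delta^2\Big)\frac{\Delta}{\delta^3\epsilon^3}.
\]

\begin{Th}\label{th:main}
Let Assumption~\ref{ass} hold, and let Problem~\eqref{prob} have a strictly feasible point. For any $\x^0\in\X$ and any levels $\alpha_j\in[0,1)$, Algorithm~\ref{alg2} has the following properties.
\begin{enumerate}
\item Stage $k$ uses $O(N(\delta_k,\epsilon_k,p_k))$ evaluations in expectation. If $f_j(\x^0)\le-3L\delta_k$ for all $j\ge1$, then $\x^k$ is a $(\delta_k,\epsilon_k)$-FJ point with probability at least $1-2p_k$.
\item Almost surely, $\x^k$ is a strictly feasible $(\delta_k,\epsilon_k)$-FJ point for all large $k$, $f_0(\x^k)\to f^*$, and $\operatorname{dist}(\x^k,\Sol)\to0$.
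\item Suppose that the points of $\Sol$ are accessible. If $k^2\epsilon_k\to\infty$, or if $\Sol$ is finite, then the whole sequence $\x^k$ converges almost surely to a point of $\Sol$.
\end{enumerate}
In particular, if the Mangasarian--Fromovitz condition holds on $\F$ and $\epsilon_k=L/(k+1)$, then $\x^k$ converges almost surely to a global solution of~\eqref{prob}.
\end{Th}

The quantitative part rests on the following result, which needs neither a grid nor a constraint qualification.

\begin{Th}\label{th:rate}
Let Assumption~\ref{ass} hold, let $(\delta,\epsilon)$ be admissible, and let $p\le1/2$. Suppose that $f_j(\x^0)\le-L\delta$ for all $j\ge1$. With probability at least $1-p$, Algorithm~\ref{alg1} returns a strictly feasible $(\delta,\epsilon)$-FJ point. Its expected number of evaluations is $O(N(\delta,\epsilon,p))$.
\end{Th}

Both theorems are proved in Appendix~\ref{app:upper}, along the following lines.
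\begin{itemize}
\item At a safe point that is not an FJ point, the two online updates compete with the direction of Lemma~\ref{lem:dir}. The trial is accepted with probability at least $1/2$.
\item An accepted trial preserves safety and lowers $H_0$ by $2\tau$, so few trials are accepted.
\item The random linear term makes the points $\bar\x^k$ converge. The decrease of $H_0$ then bounds the distance from $\bar\x^k$ to $\x^k$.
\end{itemize}

The polynomial bound concerns stationarity. Global optimality of the limit comes from the grids, and no polynomial rate is claimed for it. The same applies to finding a first strictly feasible point when none is supplied.

\section{Optimality of the number of evaluations}\label{sec:lower}

Let
\[
Q=\frac{n^2\sigma^2\Delta}{(1-\alpha)\,\delta^3\epsilon^3}.
\]

\begin{Th}\label{th:lower}
There is a universal $c>0$ with the following property. Let $\alpha\in[0,1)$ and suppose that
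\[
\epsilon\le cL,\qquad\delta\epsilon\le c\min\{\sigma,\Delta\},\qquad
\log Q\le cn,\qquad\X\supseteq[-\Delta/\epsilon,\Delta/\epsilon]^n .
\]
There is a finite family of problems with $m=1$ and $\alpha_0=\alpha_1=\alpha$ such that:
\begin{enumerate}
\item Each problem satisfies Assumptions~\ref{ass} and~\ref{ass2}, the bound $\Delta$, and the Mangasarian--Fromovitz condition on $\F$. A common point $\x^0$ satisfies $f_1(\x^0)\le-3L\delta$.
\item Any randomized adaptive algorithm that returns a $(\delta,\epsilon)$-FJ point with probability at least $1/2$ on each problem uses at least $cQ$ evaluations in expectation on one of them.
\end{enumerate}
\end{Th}

The proof is in Appendix~\ref{app:lower}. The feasible set is a chain of about $\Delta/(\delta\epsilon)$ hidden convex regions. Inside one region, the only information on the next is a perturbation of order $\delta\epsilon$ in the upper tail of the objective. Chains of hidden directions are used in \cite{CDHS}, and in zeroth-order form in \cite{XY,Zh}. The sign-flipping argument behind the factor $n^2$ comes from the convex case \cite{Sh}. Here the constraint enforces the order of the chain. As a result, the Lipschitz constants do not grow with its length, and the bound stays linear in $\Delta$.

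\begin{Cor}
Under the conditions of Theorem~\ref{th:lower}, let $1\le m\le e^n$ and $L\delta\le\min\{\Delta,\sqrt n\,\sigma\}$. Consider the task of finding a $(\delta,\epsilon)$-FJ point with probability at least $1/2$, given $\x^0$ with $f_j(\x^0)\le-L\delta$ for all $j\ge1$. Under Assumption~\ref{ass}, its minimax expected cost lies between $cQ$ and $O(Q\log^2(2L/\epsilon))$. Under Assumptions~\ref{ass} and~\ref{ass2}, if $L^2\delta\le\sqrt n\,\sigma\epsilon$, this cost is
\[
\Theta\Big(\frac{n^2\sigma^2\Delta}{(1-\alpha)\,\delta^3\epsilon^3}\Big).
\]
\end{Cor}

\begin{proof}
The pair $(\delta,\epsilon)$ is admissible and $\Delta/(\delta\epsilon)\le Q\le e^{cn}$. Hence $N(\delta,\epsilon,1/2)=O(\Lambda Q)$, and Theorem~\ref{th:rate} gives the upper bounds. For the lower bound, repeat the constraint of Theorem~\ref{th:lower} $m$ times.
\end{proof}

\section{Concluding remarks}

Almost sure convergence for Problem~\eqref{prob} can be obtained without a domain of attraction, a saddle point or a residual smoothing error. The worst-case cost of feasible stationarity is proportional to $1/(1-\alpha)$. In the range of the corollary, exponentially many CVaR constraints cost no more evaluations than one, up to the factor $\Lambda$ and a constant.

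These results concern a new algorithm and make no claim about the RAMSA iteration itself. The algorithm needs bounds on $L$ and $\sigma$, and its constants have not been tuned for practical use. The lower bound uses a constraint and a dimension of order at least $\log Q$. It therefore does not settle the unconstrained question of \cite{LWYL} or the case of a fixed dimension. Whether the factor $\log^2(2L/\epsilon)$ is ever necessary is also left open.

\begin{thebibliography}{99}\small
\bibitem{ABCK} C. Audet, J. Bigeon, R. Couderc, M. Kokkolaras. Risk averse constrained blackbox optimization under mixed aleatory/epistemic uncertainties. arXiv:2310.11380 (2023); Comput. Optim. Appl. 92, 375--435 (2025). Statements are quoted from the preprint.
\bibitem{BG} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference (2015).
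\bibitem{BL} S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Mem. Amer. Math. Soc. 261 (2019).
\bibitem{BrL} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal. 22, 366--389 (1976).
\bibitem{BK} G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026).
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).
\bibitem{CHW} K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM 59 (2012).
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML (2023).
\bibitem{DKL} K. J. Dzahini, M. Kokkolaras, S. Le Digabel. Constrained stochastic blackbox optimization using a progressive barrier and probabilistic estimates. arXiv:2011.04225 (2020).
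\bibitem{GJ} B. Grimmer, Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. Optim. Lett. 19, 425--435 (2025).
\bibitem{KS} G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. arXiv:2307.04504 (2023).
\bibitem{LCDS} D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS (2020).
\bibitem{LWYL} C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549 (2026).
\bibitem{MB} A. Madavan, S. Bose. A stochastic primal-dual method for optimization with conditional value at risk constraints. arXiv:1908.01086 (2019).
\bibitem{RU} R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. J. Bank. Finance 26, 1443--1471 (2002).
\bibitem{Sh} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT (2013).
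\bibitem{UKK} I. Usmanova, A. Krause, M. Kamgarpour. Safe non-smooth black-box optimization with application to policy search. arXiv:1912.09466 (2019).
\bibitem{WHXJ} S. Wang, K. Huang, L. Xu, K. H. Johansson. Distributed risk-averse optimization via CVaR. arXiv:2609.04460 (2026).
\bibitem{XY} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026).
\bibitem{Zh} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275 (2026).
\end{thebibliography}

\appendix

\section{Proof of Theorems~\ref{th:main} and~\ref{th:rate}}\label{app:upper}

The proof has four steps. An estimate $\hat H$ is called \emph{accurate} if all its errors are at most $\tau$.

\medskip\noindent\textbf{Step 1: Analysis of one trial.}

\begin{Lem}\label{lem:trial}
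If the incumbent $\x$ is safe and is not a $(\delta,\epsilon)$-FJ point, the trial is accepted with conditional probability at least $1/2$.
\end{Lem}

\begin{proof}
Condition on an accurate $\hat H(\x)$, so that $|\hat a_j-a_j|\le\tau$ and $|\hat a_j|\le L\delta$. Let $\E_i$ be the expectation given the history before the draws of step $i$. This history determines $\bd^i$, $\y^i$ and $\gamma^i$. Put
\[
\g^i_j=\E_i\G_j^i,\qquad w_j^i=\hat a_j+\ip{\g_j^i}{\bd^i},\qquad\bar w^i=\sum_j\gamma_j^iw_j^i .
\]
The vector $\g_j^i$ is the average of $\nabla H_j$ on $[\y^{i-1},\y^i]$. Therefore
\begin{equation}\label{tele}
\frac1M\sum_iw_j^i=\hat a_j+H_j(\y^M)-H_j(\x).
\end{equation}

\emph{The weights.} By Lemma~\ref{lem:F}.3, $\E_i(\hat a_j+\ip{\G^i_j}{\bd^i})^2\le V$. Use $|s-\Pi_{[-1,1]}(s)|\le s^2$ for all $s$, and $e^s\le1+s+s^2$ for $|s|\le1$. This gives
\[
\E_ie^{\pm c_j^i}\le\exp(\pm\zeta w_j^i+2\zeta^2V).
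\]
The update of the weights gives $\frac1{m+1}\sum_j\exp(\sum_ic_j^i)=\prod_i\sum_j\gamma_j^ie^{c_j^i}$. By successive conditioning, each of the variables
\[
\exp\sum_i(\zeta w_j^i-c_j^i-2\zeta^2V),\qquad
\frac1{m+1}\sum_j\exp\sum_i(c_j^i-\zeta\bar w^i-2\zeta^2V)
\]
has mean at most one. Apply Markov's inequality at level $16(m+1)$ to the first, for each $j$, and at level $16$ to the second. With probability at least $7/8$,
\begin{equation}\label{mw}
\max_j\frac1M\sum_iw_j^i
\le\frac1M\sum_i\bar w^i+4\zeta V+\frac{2\log(16(m+1))}{\zeta M}
\le\frac1M\sum_i\bar w^i+2\tau .
\end{equation}

\emph{The directions.} Let $\bar\G^i=\sum_j\gamma_j^i\G_j^i$ and $\bar\g^i=\E_i\bar\G^i$, and take $\bd^*$ from Lemma~\ref{lem:dir}. Since projections are nonexpansive,
\[
2\eta\ip{\bar\G^i}{\bd^i-\bd^*}\le\|\bd^i-\bd^*\|^2-\|\bd^{i+1}-\bd^*\|^2+\eta^2\|\bar\G^i\|^2 .
\]
Summing over $i$ yields
\[
\sum_i\ip{\bar\g^i}{\bd^i-\bd^*}\le\frac{r^2}{2\eta}+\frac\eta2\sum_i\|\bar\G^i\|^2
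+\Big|\sum_i\ip{\bar\g^i-\bar\G^i}{\bd^i-\bd^*}\Big| .
\]
By convexity and Lemma~\ref{lem:F}.3, $\E\|\bar\G^i\|^2\le200nL^2$. The last sum consists of martingale differences with variances at most $800L^2r^2$. The right-hand side is thus nonnegative with mean at most $130rL\sqrt{nM}$. With probability at least $7/8$,
\begin{equation}\label{ogd}
\frac1M\sum_i\ip{\bar\g^i}{\bd^i-\bd^*}\le1040\,rL\sqrt{n/M}\le2\tau .
\end{equation}

\emph{Conclusion.} By Lemma~\ref{lem:F}.2 and convexity, $\g_j^i$ is within $\epsilon/8$ of $\partial_\delta f_j(\x)$. Lemma~\ref{lem:dir} gives
\[
\hat a_j+\ip{\g_j^i}{\bd^*}\le-16\tau+\tau+2\tau=-13\tau .
\]
Together with~\eqref{mw} and~\eqref{ogd}, this bounds~\eqref{tele} by $-9\tau$ for every $j$. Hence $H_0(\y^M)\le H_0(\x)-9\tau$ and $H_j(\y^M)\le-8\tau$ for $j\ge1$. The trial is then accepted if $\hat H(\y^M)$ is accurate. The total failure probability is at most $1/4+2p'\le1/2$.
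\end{proof}

\noindent\textbf{Step 2: Proof of Theorem~\ref{th:rate}.}
The initial projection moves $\x^0$ by at most $\delta/8$. The first incumbent therefore satisfies $H_j\le-3L\delta/8$ for $j\ge1$, and $H_0\le f_0(\x^0)+3L\delta/8$.

Let $\mathcal E$ be the event that all $2R$ estimates are accurate. Its probability is at least $1-p/2$. On $\mathcal E$, every accepted point is safe and lowers $H_0$ by at least $2\tau$. The incumbent $\x$ after $l$ acceptances is thus strictly feasible, and
\begin{equation}\label{path}
f_0(\x)\le f_0(\x^0)+L\delta-2\tau l,\qquad\|\x-\x^0\|\le\delta/8+rl .
\end{equation}
In particular, $l\le(\Delta+L\delta)/(2\tau)\le A$. At most $q(A+1)=R/2$ trials are then ineligible.

Fix a trial. Applying Lemma~\ref{lem:trial} to its $q$ predecessors shows that, with probability at most $2^{-q}$, it is eligible and starts from a safe point that is not a $(\delta,\epsilon)$-FJ point. The probability that $\mathcal E$ holds and such a trial is selected is therefore at most $(2/R)\,R\,2^{-q}\le p/2$. With probability at least $1-p$, both~\eqref{path} and the conclusion of the theorem hold.

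A trial uses $2M+O((L/\epsilon)^2\log((m+1)R/p))$ copies of $Z$, whatever the starting point. Multiplying by $RW$ gives $O(N(\delta,\epsilon,p))$.\qed

\medskip\noindent\textbf{Step 3: Parts 1 and 2 of Theorem~\ref{th:main}.}
At stage $k$, Lemma~\ref{lem:Z} shows that $Z_j$ is within $L\delta_k$ of $f_j$ with probability at least $1-6/64$. There are at most $2^k+2$ search points. Medians of $O(k+\log(m+1))$ copies of $Z$ at each point therefore provide the required estimates. Since $2^k\le\Delta/(\delta_k\epsilon_k)$, they cost $O(N(\delta_k,\epsilon_k,p_k))$ evaluations in expectation.

When these estimates are correct, every kept point satisfies $f_j\le-L\delta_k$ for all $j\ge1$. Conversely, every search point with $f_j\le-3L\delta_k$ for all $j\ge1$ is kept. Part~1 now follows from Theorem~\ref{th:rate}.

Since $\sum_kp_k<\infty$, the Borel--Cantelli lemma shows that, almost surely, the search estimates and the conclusions of Step~2 fail only finitely often. Fix such an outcome. In the rest of this appendix, hidden constants may depend on the problem and on $\z$.

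The covering radius of $\Gamma_k$ decreases exponentially in $k$. For any strictly feasible $\y$, a nearest grid point is thus kept for all large $k$, and $f_0(\bar\x^k)\le f_0(\y)+o(1)$. As $\bar\x^k$ is strictly feasible, $f_0(\bar\x^k)\to f^*$. By~\eqref{path}, all incumbents of stage $k$ lie in $\F_s$ and have value at most $f^*+o(1)$. By compactness, their largest distance to $\Sol$ tends to zero. This proves part~2.

\medskip\noindent\textbf{Step 4: Convergence of the whole sequence.}
The concave function $\z\mapsto\min_{\x\in\Sol}\ip\z\x$ is differentiable almost everywhere, and every minimizer is a supergradient. Almost surely, the minimizer $\x^*$ is therefore unique.

Apply accessibility at $\x^*$ with $t=k^{-3}$, and round the resulting point to $\Gamma_k$. The margin $k^{-3a}$ dominates both $\delta_k$ and the covering radius. For large $k$, some kept point thus lies within $2k^{-3}$ of $\x^*$. By the choice of $\bar\x^k$,
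\[
f_0(\bar\x^k)-f^*+k^{-2}\ip\z{\bar\x^k-\x^*}\le O(k^{-3}).
\]
Since $f_0(\bar\x^k)\ge f^*$ and $\X$ is bounded,
\[
f_0(\bar\x^k)-f^*=O(k^{-2}),\qquad\ip\z{\bar\x^k}\le\ip\z{\x^*}+O(1/k).
\]
Every cluster point of $\bar\x^k$ therefore lies in $\Sol$ and minimizes $\ip\z\cdot$ there. Hence $\bar\x^k\to\x^*$.

Eliminating $l$ in~\eqref{path} gives
\[
\|\x^k-\bar\x^k\|\le\frac{\delta_k}8+\frac{8\,(f_0(\bar\x^k)-f^*+L\delta_k)}{\epsilon_k},
\]
which tends to zero if $k^2\epsilon_k\to\infty$.

Suppose instead that $\Sol$ is finite. The incumbents of stage $k$ start within $o(1)$ of $\x^*$, stay within $o(1)$ of $\Sol$, and move by at most $\delta_k$ at a time. They cannot pass to another point of $\Sol$ for large $k$. In both cases, $\x^k\to\x^*$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The notation of this appendix is independent of that of the algorithms. Set
\[
d=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad
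T=\Big\lfloor\frac{c_1\Delta}{\delta\epsilon}\Big\rfloor,\qquad
K=\Big\lfloor\frac{c_2d^2\sigma^2}{(1-\alpha)\delta^2\epsilon^2}\Big\rfloor .
\]
The small universal constants $c_1,c_2\le1$ are chosen first, and $c$ is chosen last. The hypotheses then make $d,T,K$ as large as needed, with $d\ge n/3$ and $c_1c_2Q/36\le TK\le Q$.

\medskip\noindent\textbf{Step 1: The normalized functions.}
Write $\x=(s,\y)\in\R\times\R^{n-1}$, and fix two disjoint blocks of $d$ coordinates of $\y$. For $t=0,\dots,T+2$, let $\bv_t$ have entries $\pm d^{-1/2}$ on the block given by the parity of $t$, and zeros elsewhere. The vector $\bv_0$ is fixed. All other signs are independent and uniform. Consecutive vectors are orthonormal.

For $t=0,\dots,T+1$, define
\begin{align*}
\z_t&=(8t+4,\ 4\bv_t+4\bv_{t+1}),\\
h_t(\x)&=\max\{|s-8t|-6,\ \|\y\|-8,\ 2-\ip{\bv_t}\y\},\\
\Phi_t(\x)&=-160t+\|\x-\z_t\|^2+1000\,(h_t(\x)+2)^+,\\
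O_t&=\{h_t<1\}=\{|s-8t|<7,\ \|\y\|<9,\ \ip{\bv_t}\y>1\}.
\end{align*}
The functions $h_t$ and $\Phi_t$ are convex. With $\bar\Phi(\x)=2900-20s$, set
\[
h=\Pi_{[-1,1]}\big(\min_th_t\big),\qquad\Phi=\min\big\{\bar\Phi,\min_t\Phi_t\big\}.
\]
The following facts will be used.
\begin{enumerate}
\item[(a)] $h_t(\z_t)=h_{t+1}(\z_t)=-2$ and $\|\z_t-\z_{t+1}\|^2\le128$. Hence $\Phi_t(\z_t)=-160t$ and $\Phi_{t+1}(\z_t)\le-160t-32$.
\item[(b)] On $O_t\cup O_{t+1}$, $\|\x-\z_t\|^2\le11^2+15^2=346$. Regions with nonconsecutive indices are at distance at least $2$.
\item[(c)] With $w=s-8t$, the inequality $20w+(w-4)^2\ge-20$ gives
\[
\Phi_t-\bar\Phi\ge1000(h_t+2)^+-2920 .
\]
Thus $-2920\le\Phi-\bar\Phi\le0$, and $\Phi_t\ge\bar\Phi+80$ outside $O_t$.
\item[(d)] Where $h_t\le1/4$, one has $\Phi_t-\bar\Phi\le140+346+2250-2900<0$.
\end{enumerate}
The function $h$ is $1$-Lipschitz. By (b) and (c), $\Phi$ is locally, and hence globally, $1040$-Lipschitz.

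\begin{Lem}\label{lem:geo}
Let $\rho=10^{-7}$. If $h(\x)\le0$ and $\x\notin O_T\cup O_{T+1}$, there is $\e$ with $\|\e\|\le1$ such that
\[
\ip\g\e\le-10^{-5}\quad(\g\in\partial_\rho\Phi(\x)),\qquad
\ip\g\e\le0\quad(\g\in\partial_\rho h(\x)).
\]
If $h(\x)\ge-1/2$, the second bound improves to $-1/40$.
\end{Lem}

\begin{proof}
Let $U$ be the ball of radius $\rho$ around $\x$. It lies in a region of index at most $T-1$. By (b), the regions that meet $U$ have indices in $\{t,t+1\}$ for some $t\le T-1$. By (c) and (d), at each $\x'\in U$ one has $\Phi(\x')=\Phi_i(\x')$ for some $i$ with $\x'\in O_i$. If $\Phi$ is differentiable at $\x'$, its gradient is a subgradient of the convex majorant $\Phi_i$. For any $\z$, it follows that
\begin{equation}\label{sub}
\ip{\nabla\Phi(\x')}{\z-\x}\le\Phi_i(\z)-\Phi(\x')+1040\rho .
\end{equation}

\emph{Case 1: $\min_ih_i(\x)\ge-5/4$.} Take $\z=\z_t$. Then $\Phi(\x')\ge-160i+500$ and $\Phi_i(\z)\le-160i+128$, so~\eqref{sub} is at most $-1$. Now let $h$ be differentiable at $\x'\in U$. If $h(\x')=-1$, the gradient is zero. Otherwise, it is a subgradient of an active $h_i$ with $i\in\{t,t+1\}$, and
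\[
\ip{\nabla h(\x')}{\z-\x}\le-2+1+\rho\le-1/2 .
\]
When $h(\x)\ge-1/2$, only the second alternative occurs.

\emph{Case 2: $\min_ih_i(\x)<-5/4$.} Here $h$ is constant on $U$. Let $l\le T$ be the smallest index such that $\Phi(\x'')=\Phi_l(\x'')$ for some $\x''\in U$, and take $\z=\z_l$. By (a),
\[
\Phi(\z)\le-160l-32\le\Phi(\x'')-32 .
\]
Thus $\|\x''-\z\|\ge32/1040$, and so $\Phi(\x'')\ge-160l+9\cdot10^{-4}$. Every index $i$ in~\eqref{sub} belongs to $\{l,l+1\}$, so $\Phi_i(\z)\le-160l$. Also $\Phi(\x')\ge\Phi(\x'')-2080\rho$. Therefore~\eqref{sub} is at most $-9\cdot10^{-4}+3120\rho\le-5\cdot10^{-4}$.

In both cases, $\|\z-\x\|\le20$ by (b). Take $\e=(\z-\x)/20$ and pass to closed convex hulls.
\end{proof}

\noindent\textbf{Step 2: The blackbox.}
Let $\ell=\delta/\rho$ and $a=4\cdot10^5\epsilon\ell$. The target functions are
\[
f_0(\x)=a\Phi(\x/\ell),\qquad f_1(\x)=L\ell\,h(\x/\ell).
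\]
The constraint is observed without noise: $C_1=f_1$.

For $|\theta|\le1/2$, let $P_\theta$ have density $\alpha$ on $[-2,-1)$ and $(1-\alpha)(1+\theta w)/2$ on $[-1,1]$. Its CVaR at level $\alpha$ is $\theta/3$. Bounding relative entropy by the $\chi^2$ divergence gives
\begin{equation}\label{kl}
\mathrm{KL}(P_\theta\|P_{\theta'})\le(1-\alpha)(\theta-\theta')^2 .
\end{equation}
Its quantile function $q_\theta$ is $1$-Lipschitz in $\theta$. Indeed, conditionally on $[-1,1]$, the density is at least $1/4$, and the distribution function has $\theta$-derivative at most $1/4$ in absolute value.

With $\xi$ uniform on $(0,1)$, define
\[
C_0(\x,\xi)=a\bar\Phi(\x/\ell)+\frac\sigma3\,q_{\theta(\x)}(\xi),\qquad
\theta(\x)=\frac{9a}\sigma(\Phi-\bar\Phi)(\x/\ell).
\]
By (c) and $\delta\epsilon\le c\sigma$, one has $|\theta|\le1/2$. The CVaR of $C_0$ is $f_0$. At each point, $C_0$ lies in an interval of length $\sigma$. Its realizations have Lipschitz constant at most $3200a/\ell\le L$, because $\epsilon\le cL$. Both assumptions therefore hold.

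The point $\x^0=\ell(0,4\bv_0)$ satisfies $f_1(\x^0)=-L\ell$. On $\F$, the variation of $f_0$ is $O(aT)$ and the norm of $\x$ is $O(\ell T)$. For small $c_1$, this variation is at most $\Delta$, and $\F$ is farther than $\delta$ from the boundary of $\X$. At a point where $h=0$, an active $h_t$ decreases linearly toward $\z_t$ by convexity. This gives the Mangasarian--Fromovitz condition and proves part~1.

Every $(\delta,\epsilon)$-FJ point lies in $\ell(O_T\cup O_{T+1})$. To see this, suppose that $\x$ is one outside this set, and take $\e$ from Lemma~\ref{lem:geo} at $\x/\ell$. Then $\bnu=0$, $\ip{\g_0}\e\le-4\epsilon$ and $\ip{\g_1}\e\le0$. If $h(\x/\ell)\ge-1/2$, then also $\ip{\g_1}\e\le-L/40\le-2\epsilon$. Otherwise, $\gamma_1|f_1(\x)|\le L\delta$ forces $\gamma_0\ge1/2$. In both cases $\|\gamma_0\g_0+\gamma_1\g_1\|\ge2\epsilon$, a contradiction.

\medskip\noindent\textbf{Step 3: The regions are visited in order.}
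Queries are now expressed in normalized coordinates. The output of the algorithm is counted as a further query and is then repeated indefinitely. By Hoeffding's inequality, any point $\x$ independent of $\bv_t$, with $t\ge1$, satisfies
\begin{equation}\label{cap}
\PP(\x\in O_t)\le e^{-d/162}.
\end{equation}

The \emph{$t$-truncated blackbox} is defined by restricting the minima in $h$ and $\Phi$ to indices at most $t$. It depends only on $\bv_0,\dots,\bv_{t+1}$. By (c), it agrees with the true blackbox outside $\bigcup_{i>t}O_i$.

Run the algorithm against the following auxiliary oracle. It keeps a level $t$, initially $0$. When a query lies in $O_{t+1}$, the level increases by one. The query is then answered by the blackbox truncated at the current level. A query made at level $t$ is a \emph{jump} if it lies in some $O_i$ with $i\ge t+2$. With the same randomness, the true and auxiliary runs make the same queries up to and including the first jump.

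As long as the level is at most $t$, the auxiliary run does not use $\bv_i$ for $i\ge t+2$. Let $N=\lfloor TK/2\rfloor$. By~\eqref{cap}, the probability of a jump among the first $N$ queries is at most
\begin{equation}\label{jump}
N(T+1)e^{-d/162}\le Q^2e^{-d/162}\le1/8 .
\end{equation}

\medskip\noindent\textbf{Step 4: The cost of one region.}
Call a level $t<T$ \emph{short} if the auxiliary run reaches it and leaves it within $K$ further queries. We show that this has probability at most $1/16$.

Condition on the random seed of the algorithm, on $\bv_0,\dots,\bv_t$, and on the history up to the query that reaches level $t$, excluding its answer. For $t=0$, this history is empty. The vector $\bv=\bv_{t+1}$ is still uniform. Let $\mathbf Y$ be the next $K$ answers in a run where all of them come from the $t$-truncated blackbox. They determine the next $K$ queries. This run agrees with the auxiliary one until $O_{t+1}$ is queried. It thus suffices to bound the probability of the event $\mathcal A$ that one of these $K$ queries lies in $O_{t+1}$.

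The truncated constraint does not depend on $\bv$. The truncated objective depends on $\bv$ only on $O_t$, and only through $\|\x-\z_t\|^2$. Let $\bv^{(i)}$ be $\bv$ with its $i$th sign reversed, where $i$ ranges over its block. This reversal changes $\|\x-\z_t\|^2$ by $16|y_i|/\sqrt d$, since $\bv_t$ vanishes on that block. On $O_t$, one has $\|\y\|<9$. By~\eqref{kl}, the relative entropies of one answer under $\bv$ and $\bv^{(i)}$, summed over $i$, are at most
\[
\kappa:=(1-\alpha)\Big(\frac{9a}\sigma\Big)^2\frac{256\cdot81}{d}
\]
at every query point. Let $\mathbf P_\bv$ be the law of $\mathbf Y$ given $\bv$. The mutual information satisfies
\[
I(\bv;\mathbf Y)\le\sum_iI(v_i;\mathbf Y\mid\bv_{-i})
\le\E\sum_i\mathrm{KL}(\mathbf P_\bv\|\mathbf P_{\bv^{(i)}})
\le K\kappa=O(c_2d).
\]
The three inequalities use, in order, the independence of the signs, the convexity of relative entropy, and its chain rule along the adaptive queries.

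If $\bv$ and $\mathbf Y$ were independent, then~\eqref{cap} would bound the probability of $\mathcal A$ by $Ke^{-d/162}\le e^{-d/324}$. The data processing inequality, applied to the indicator of $\mathcal A$, therefore gives
\[
\PP(\mathcal A)\le\frac{I(\bv;\mathbf Y)+\log2}{d/324}\le\frac1{16}
\]
for small $c_2$ and large $d$.

\medskip\noindent\textbf{Conclusion.}
Reaching level $T$ within $N$ queries requires at least $T/2$ short levels. By Markov's inequality, this has probability at most $1/8$. Together with~\eqref{jump}, this shows that the first $N$ queries of the true run meet $O_T\cup O_{T+1}$ with probability at most $1/4$.

By Step~2, an algorithm that succeeds with probability at least $1/2$ must then make at least $N$ evaluations with probability at least $1/4$. Its expected cost, averaged over the signs, is at least $N/4\ge cQ$. The same bound holds for at least one choice of signs.\qed

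\end{document}
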